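# Lifted ADMM for Semidefinite Programming: Polynomial Proximal Operators of Logarithmic Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum and factorization-free versions of the alternating direction method of multipliers (ADMM) for semidefinite programming replace the conic projection by a polynomial. Uniform approximation of the projection to accuracy $\epsilon$ needs degree of order $1/\epsilon$. We determine the degree that is needed to solve the program. For $n\times n$ matrices and monotone polynomials substituted directly into ADMM, it is $\Theta(\sqrt{n/\epsilon})$. We then change one line of the iteration, so that the primal and dual matrices are polynomials of a latent matrix. The resulting lifted ADMM keeps the $\mathcal O(1/\epsilon)$ iteration count with degree $\mathcal O(\sqrt n\log(n/\epsilon))$, and assumes neither strict complementarity nor a spectral gap. For $\epsilon\le 1/n$, its optimal degree within $K$ iterations is $\Theta\big((1+\sqrt{n/(K\epsilon)})\log(1/\epsilon)\big)$. The number of matrix products per iteration falls from $\Omega(\log(n/\epsilon))$ to $\mathcal O(\log n+\log\log(1/\epsilon))$.

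## 1 Introduction

Let $A^{(1)},\dots,A^{(m)}\in\mathbb S^n$ be linearly independent. Write $\mathcal A(X)=(\langle A^{(i)},X\rangle)_{i=1}^m$ and $\mathcal A^*(y)=\sum_i y_iA^{(i)}$. A semidefinite program (SDP) and its dual read

$$
\begin{aligned}
&\min_X\ \langle C,X\rangle &&\text{s.t.}\quad \mathcal A(X)=b,\ X\succeq0,\\
&\max_{y,S}\ b^\top y &&\text{s.t.}\quad \mathcal A^*(y)+S=C,\ S\succeq0 .
\end{aligned}\tag{1.1}
$$

We use the normalization $\|C\|_F,\|A^{(i)}\|_F\le1$ of [1]. We assume that a primal-dual optimal triple exists with $\|X^*\|_F^2+\|S^*\|_F^2\le R^2$, where $R\ge1$ is known.

ADMM [2] solves (1.1) to accuracy $\epsilon$ in $\mathcal O(R^2/\epsilon)$ iterations. Each iteration projects a matrix onto the positive semidefinite (PSD) cone, and several methods avoid the eigendecomposition in this step. Rontsis, Goulart and Nakatsukasa [3] use an iterative eigensolver. Francisco and Gonçalves [4] use a Newton–Schulz iteration. Kang, Han, Groudiev and Yang [5] optimize composite polynomial filters for graphics processors.

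The closest work is the quantum ADMM of Nie, An and Wen [1]. It applies a monotone polynomial by quantum singular value transformation (QSVT), so the degree determines the circuit depth. Their polynomial has degree $\mathcal O(1/\epsilon)$ and error $\epsilon$ in the spectral norm. The same error in the Frobenius norm costs a further factor $\sqrt n$. They also observe that the barrier function behind their polynomial may be nonconvex.

The methods of [1, 4, 5] approximate $\max\{z,0\}$, whose best uniform error at degree $d$ has order $1/d$ by a theorem of Bernstein. An SDP solver, however, does not have to output a projection. We therefore ask:

> What degree does a polynomial proximal operator need in order to solve the SDP?

### 1.1 Our Contributions

1. **Optimal degree for direct substitution.** We give an explicit polynomial of degree $\mathcal O(R\sqrt{n/\epsilon})$ with which ADMM reaches accuracy $\epsilon$ in $\mathcal O(R^2/\epsilon)$ iterations. It is the proximal operator of a convex barrier. For $R=1$, no monotone polynomials of lower order of degree suffice, however many iterations are allowed.

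2. **Lifted ADMM with logarithmic degree.** ADMM parametrizes complementary pairs by $z\mapsto(\max\{z,0\},\max\{-z,0\})$, which is not smooth. A parametrization that pauses at the corner can be smooth and polynomial up to exponentially small error. We show that ADMM can be run in such a parameter. The pause slows convergence by a controlled amount and causes no bias. The dependence of the degree on $1/\epsilon$ becomes logarithmic.

3. **A tight tradeoff.** We prove a matching lower bound for the lifted iteration, including the logarithmic factor, for every iteration budget $K\ge 50/\epsilon$. We also determine the optimal number of matrix products, so the improvement persists when polynomials are evaluated by composition.

| Method | Iterations | Degree | Matrix products per iteration |
|---|---|---|---|
| Uniform approximation [1, 4, 5] | $\mathcal O(1/\epsilon)$ | $\mathcal O(\sqrt n/\epsilon)$ | $\mathcal O(\log(n/\epsilon))$ by composition |
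| Direct ADMM, optimal pair | $\mathcal O(1/\epsilon)$ | $\Theta(\sqrt{n/\epsilon})$ | $\Omega(\log(n/\epsilon))$ |
| Lifted ADMM | $\mathcal O(1/\epsilon)$ | $\Theta(\sqrt n\log(1/\epsilon))$ | $\Theta(\log n+\log\log(1/\epsilon))$ |
| Lifted ADMM | $\mathcal O(n/\epsilon)$ | $\Theta(\log(1/\epsilon))$ | $\Theta(\log\log(1/\epsilon))$ |

*Table 1. Costs for $R=1$ and $\epsilon\le\min\{10^{-5},1/n\}$, with errors in the Frobenius norm. The last two columns are optimized separately.*

Several ingredients have precedents. Smoothing $\max\{z,0\}$ by convolution is due to Chen and Mangasarian [6], and ADMM with a logarithmic barrier is the basis of ABIP [7]. Latent parametrizations of cone constraints appear in Permenter's log-domain method [8] and in the latent variable proximal point algorithm [9]. Our update can be viewed as dual averaging [10] of the ADMM residual, with a mirror map that has a dead zone as in singular value thresholding [11]. To our knowledge, the use of a dead zone to lower the polynomial degree, and the resulting bounds, are new.

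### 1.2 Organization

Section 2 collects preliminaries. Section 3 presents the algorithm and the polynomials, and Section 4 states the complexity bounds. Section 5 concludes. The proofs are in the Appendix.

### 1.3 Notations

We write $\|\cdot\|_2$ for the spectral norm and $z_+=\max\{z,0\}$. The orthogonal projector of $\mathbb S^n$ onto the range of $\mathcal A^*$ is $\Pi$, and $\Pi^\perp=\mathrm{Id}-\Pi$. A scalar function acts on a symmetric matrix through its eigenvalues. The symbol $c$ denotes a positive absolute constant that may change from line to line. The ADMM penalty parameter is $1$.

## 2 Preliminaries

### 2.1 Optimality conditions

An optimal triple is feasible and satisfies $X^*S^*=0$. We denote the common optimal value by $\mathrm{OPT}$.

**Definition 2.1.** A triple $(X,y,S)$ is *$\epsilon$-optimal* if $X,S\succeq0$ and each of

$$
\|\mathcal A^*(y)+S-C\|_F,\qquad \|\Pi(X-X^*)\|_F,\qquad |b^\top y-\mathrm{OPT}|,\qquad |\langle C,X\rangle-\mathrm{OPT}|
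$$

is at most $\epsilon$. The second quantity is the distance from $X$ to $\{X':\mathcal A(X')=b\}$.

### 2.2 Eigenvalue transformation

If $\phi'=w$ is continuous, then $Z\mapsto\operatorname{Tr}\phi(Z)$ has gradient $w(Z)$. If $w$ is $1$-Lipschitz, this gradient is $1$-Lipschitz in the Frobenius norm. Indeed, in terms of the eigenpairs of $Z$ and $Z'$,

$$
\|w(Z)-w(Z')\|_F^2=\sum_{i,j}\big(w(\lambda_i)-w(\lambda_j')\big)^2\langle u_i,u_j'\rangle^2\le\|Z-Z'\|_F^2 .
$$

QSVT implements a real polynomial of degree $d$ that is bounded by $1/2$ on $[-1,1]$ with $\mathcal O(d)$ calls to a block-encoding [12, Theorem 56].

### 2.3 Polynomial approximation

**Proposition 2.1.** The following known facts hold.

1. ([12, Lemma 25]) For $a>0$ and $\eta\in(0,1/2)$ there is a real polynomial $P$ of degree $\mathcal O(a^{-1}\log(1/\eta))$ such that $|P|\le1$ on $[-2,2]$ and $|P(z)-\operatorname{sign}z|\le\eta$ for $a\le|z|\le2$.
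2. (Bernstein) Let $f$ have degree at most $d$, with $|f|\le1$ on $[-1,1]$. Then $|f'(z)|\le d/\sqrt{1-z^2}$ on $(-1,1)$. Moreover, $|f|\le\varrho^d$ on and inside the ellipse with foci $\pm1$ whose semi-axes sum to $\varrho$. In particular, $|f|\le6^d$ on $[1,3]$.
3. ([13, Theorem 6.21.3]) For even $N$, the smallest positive zero of the Legendre polynomial $P_N$ is less than $\pi/(2N)$.

## 3 Lifted alternating direction method of multipliers for SDP

### 3.1 Direct and lifted iterations

Fix two polynomials $p,q$ and set $Z^0=0$. Both iterations first compute

$$
S^k=p(Z^k),\qquad X^k=q(Z^k),\qquad y^{k+1}=-(\mathcal A\mathcal A^*)^{-1}\big(\mathcal A(X^k)-b+\mathcal A(S^k-C)\big).\tag{3.1}
$$

*Direct ADMM* then sets

$$
Z^{k+1}=C-\mathcal A^*(y^{k+1})-X^k .\tag{3.2}
$$

With $p(z)=z_+$ and $q(z)=(-z)_+$, this is classical ADMM. With polynomials, it is the iteration of [1] with a fixed normalization, and without measurement errors or clipping. *Lifted ADMM* replaces (3.2) by

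$$
Z^{k+1}=Z^k-F^k+E^k,\qquad F^k:=\mathcal A^*(y^{k+1})+S^k-C .\tag{3.3}
$$

The term $E^k\in\mathbb S^n$ models inexact computation and satisfies $\|E^k\|_F\le\delta$.

> **Algorithm 1: Lifted ADMM for SDP**
>
> **Input:** $C$, $b$, $A^{(1)},\dots,A^{(m)}$, polynomials $p,q$, and $K$. Set $Z^0=0$.
>
> **For** $k=0,\dots,K-1$: compute $S^k,X^k,y^{k+1}$ by (3.1), and $Z^{k+1}$ by (3.3).
>
> **Output:** $(\bar X,\bar y,\bar S)=\frac1K\sum_{k=0}^{K-1}(X^k,y^{k+1},S^k)$.

Direct ADMM outputs the same average. For $E^k=0$, the updates (3.2) and (3.3) differ by $Z^k-(S^k-X^k)$. They therefore coincide when $p(z)-q(z)=z$. The advantage of (3.3) is that its fixed points satisfy the linear constraints for every pair $(p,q)$. This allows $p$ and $q$ to be almost zero on a common interval.

### 3.2 Polynomial proximal pairs

**Definition 3.1.** Let $B\ge1$. Real polynomials $(p,q)$ form a *monotone pair* on $[-B,B]$ if, on this interval,

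$$
p,q\ge0,\qquad p'\ge0\ge q' .
$$

They form a *proximal pair* if also $p(0)=q(0)$ and $p'-q'\le1$. The *degree* of the pair is $\max\{\deg p,\deg q\}$, and its *defect* is $\max_{[-B,B]}pq$. The pair has *lag* $\tau$ if $|p(z)-q(z)|\ge\frac12(|z|-\tau)$ on $[-B,B]$.

Rescaling a pair on $[-1,1]$ to $(Bp(z/B),Bq(z/B))$ multiplies the lag by $B$ and the defect by $B^2$. We count matrix products as the nonscalar multiplications needed to evaluate both polynomials.

**Lemma 3.1.** Let $\tau\in(0,1]$ and $\eta\in(0,1/20]$. The following proximal pairs exist on $[-1,1]$.

1. For every positive $d\equiv2\pmod4$, a pair of degree $d$ with $p(z)-q(z)=z$, lag $0$, and defect at most $\pi^2/(4(d+2)^2)$.
2. A pair of degree $\mathcal O(\tau^{-1}\log(1/\eta))$ with lag $\tau$ and defect at most $3\eta$.
3. A pair with lag $\tau$ and defect at most $3\eta$ that can be evaluated with $\mathcal O(\log(1/\tau)+\log\log(1/\eta))$ matrix products.

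In part 1, $p$ extends to a nondecreasing $1$-Lipschitz function on $\mathbb R$. By Moreau's characterization, it is the proximal operator of a closed convex function. The virtual barrier of [1] can thus be chosen convex.

## 4 Complexity analysis

### 4.1 Iteration number of lifted ADMM

The lag affects the number of iterations, and the defect affects the attainable accuracy.

**Theorem 4.1 (ergodic convergence).** Let $(p,q)$ be a proximal pair on $[-B,B]$ with lag $\tau\ge0$ and defect $\mu$. Let $\epsilon\in(0,1]$ and $D=R^2+R\tau\sqrt n$. Assume

$$
B\ge\tau+7\sqrt D,\qquad \mu\le\frac{\epsilon}{25n},\qquad \delta\le\frac{\epsilon}{25\sqrt D}.
$$

Then Algorithm 1 with $K=\lceil24D/\epsilon\rceil$ has an $\epsilon$-optimal output. For all $k\le K$,

$$
\|Z^k\|_2\le B,\qquad \|Z^k\|_F\le\tau\sqrt n+7\sqrt D .
$$

**Corollary 4.1.** Let $\epsilon\in(0,1]$ and $\Lambda_R=\log(10nR/\epsilon)$.

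1. Direct ADMM reaches an $\epsilon$-optimal output in $\lceil24R^2/\epsilon\rceil$ iterations with a pair of degree $\mathcal O(R\sqrt{n/\epsilon})$.
2. For every $h\in[1,n]$, lifted ADMM does so in $\lceil24(1+h)R^2/\epsilon\rceil$ iterations with a pair of degree $\mathcal O(\sqrt{n/h}\,\Lambda_R)$.
3. The iteration count in part 2 is also attained by a pair that uses $\mathcal O(\log(n/h)+\log\Lambda_R)$ matrix products.

Consider the quantum implementation with $h=1$. Theorem 4.1 gives $\|Z^k\|_F\le11R$, so the Frobenius-normalized block-encodings used in [1] apply with $B=11R$. Each QSVT circuit calls the block-encoding of $Z^k$ only $\mathcal O(\sqrt n\,\Lambda_R)$ times. By identity (B.1) below, tomography errors of Frobenius norm $\delta/2$ in $X^k$ and $S^k$ give $\|E^k\|_F\le\delta$. The choice $\delta=\Theta(\epsilon/R)$ is admissible, so the shorter circuits require neither more iterations nor finer measurements, up to constant factors.

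### 4.2 Optimal degree

Let $\mathcal P_n$ be the class of instances of order $n$ with $R=1$. We say that a method with a pair on $[-B,B]$ *solves $\mathcal P_n$ within $K$ iterations* if there is a $K'\le K$ such that, on every instance and with $\delta=0$:

- the spectra of $Z^0,\dots,Z^{K'-1}$ lie in $[-B,B]$, and
- the output after $K'$ iterations is $\epsilon$-optimal.

The pair and $B\ge1$ may depend on $n$, $\epsilon$ and $K$.

**Theorem 4.2.** Let $n\ge2$, $0<\epsilon\le10^{-5}$ and $K\ge50/\epsilon$. The implied constants below are absolute.

1. The least degree of a monotone pair with which direct ADMM solves $\mathcal P_n$ within $K$ iterations is
$$\Theta\big(\sqrt{n/\epsilon}\big).$$
Every such pair needs at least $\frac12\log_2(n/\epsilon)-\mathcal O(1)$ matrix products.

2. If $\epsilon\le1/n$, the least degree of a proximal pair with which lifted ADMM solves $\mathcal P_n$ within $K$ iterations is
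$$\Theta\left(\Big(1+\sqrt{\frac n{K\epsilon}}\Big)\log\frac1\epsilon\right).$$
The least number of matrix products for such a pair is
$$\Theta\left(\log\Big(1+\frac n{K\epsilon}\Big)+\log\log\frac1\epsilon\right).$$

The lower bound in part 1 assumes no relation between $p$ and $q$ and no bound on their derivatives. It covers the nonnegative monotone polynomials of [1, Lemma 3.1], used with a fixed normalization.

## 5 Conclusion

The degree $1/\epsilon$ needed to approximate the semidefinite projection is not needed for solving an SDP by ADMM. Direct substitution requires degree of order $\epsilon^{-1/2}$, and lifting reduces this to $\log(1/\epsilon)$.

The lower bounds concern the iterations (3.2) and (3.3), with one fixed pair from the stated classes and averaged output. They are not query lower bounds for general SDP solvers. The upper bounds assume exact arithmetic, apart from the errors $E^k$. We have not run numerical experiments, and we do not claim an end-to-end quantum speedup over classical eigendecomposition.

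## Appendix A. Polynomial proximal pairs

**Proof of Lemma 3.1, part 1.** Let $N=(d+2)/2$, which is even, and let $\xi$ be the smallest positive zero of $P_N$. Let $T$ be a random variable on $[-1,1]$ with density proportional to

$$
\kappa(t)=\Big(\frac{P_N(t)}{t^2-\xi^2}\Big)^2 .
$$

This is an even polynomial of degree $2N-4$. The product $(t^2-\xi^2)\kappa(t)$ equals $P_N$ times a polynomial of degree $N-2$, so its integral vanishes. Hence $\mathbb ET=0$ and $\mathbb ET^2=\xi^2$.

On $[-1,1]$, define $p(z)=\mathbb E(z-T)_+$ and $q(z)=\mathbb E(T-z)_+$. Both are polynomials of degree $2N-2=d$. They are nonnegative, $p$ is nondecreasing, $q$ is nonincreasing, and $p-q=z$. Finally,

$$
4pq=(\mathbb E|z-T|)^2-z^2\le\mathbb E(z-T)^2-z^2=\xi^2<\frac{\pi^2}{(d+2)^2}.\qquad\square
$$

For the other two parts we take $q(z)=p(-z)$. It suffices to find a polynomial $p$ on $[-1,1]$ with

$$
p\ge0,\qquad p'\ge0,\qquad p'(z)+p'(-z)\le1,\qquad p'\ge\tfrac12\text{ on }[\tau,1],\qquad p(0)\le2\eta .\tag{A.1}
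$$

The pair is then proximal with lag $\tau$. Its defect is at most $p(0)p(1)\le2\eta(1+2\eta)\le3\eta$.

**Proof of part 2.** Take $P$ from Proposition 2.1(1) with $a=\tau/2$, and put $\theta(z)=\frac12(1+P(z-\tau/2))$. Then $0\le\theta\le1$ on $[-1,1]$. Also $\theta\le\eta/2$ on $[-1,0]$ and $\theta\ge1-\eta/2$ on $[\tau,1]$. The polynomial $p(z)=\frac34\int_{-1}^z\theta$ satisfies (A.1). $\square$

**Proof of part 3.** Let $\ell$ be the least power of two with $2\ell\,2^{-\ell}\le\eta$, so that $\ell=\mathcal O(\log(1/\eta))$. Set

$$
\sigma=\tau/\sqrt\ell,\qquad \rho=\sqrt{z^2+\sigma^2},\qquad u=\tfrac12(1+z/\rho),\qquad p_0=\rho\,u^\ell .
$$

The function $\rho u$ is the proximal operator of a logarithmic barrier, and the higher power of $u$ creates the dead zone. From $\rho'=2u-1$ and $u'=2u(1-u)/\rho$ we obtain

$$
p_0'=u^\ell\big(1+(2\ell-2)(1-u)\big)\ge0 .
$$

This formula gives three estimates.

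- With $x=\ell(1-u)$, we have $p_0'\le e^{-x}(1+2x)\le5/4$ everywhere.
- For $z\le0$ we have $u\le1/2$, so $p_0'\le\eta$. Also $p_0(0)\le\eta$.
- For $z\ge\tau$ we have $1-u\le\sigma^2/(4z^2)\le1/(4\ell)$, so $p_0'\ge u^\ell\ge3/4$.

We approximate $1/\rho$ by the Newton–Schulz iteration

$$
r_0=\tfrac12,\qquad r_{j+1}=\tfrac12r_j\big(3-(z^2+\sigma^2)r_j^2\big).
$$

The functions $t_j=\rho r_j$ satisfy $t_{j+1}=\frac12t_j(3-t_j^2)$ and take values in $(0,1]$. Moreover,

$$
1-t_{j+1}^2=\tfrac14(4-t_j^2)(1-t_j^2)^2\le(1-t_j^2)^2,\qquad t_{j+1}'=\tfrac32(1-t_j^2)\,t_j' .
$$

Since $t_0\ge\sigma/2$ and $|t_0'|\le1/2$, both $1-t_J$ and $|t_J'|$ are at most $\omega_J:=2^J\exp(-2^J\sigma^2/8)$.

Define the polynomial

$$
p_1=(z^2+\sigma^2)\,r_J\Big(\frac{1+zr_J}2\Big)^\ell=G(z,t_J),\qquad G(z,t):=\rho\,t\Big(\frac{1+tz/\rho}2\Big)^\ell .
$$

Then $p_1\ge0$ and $p_0=G(z,1)$. Writing $v=(1+tz/\rho)/2\in[0,1]$, we have

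$$
G_t=\rho v^\ell+\tfrac12\ell tz\,v^{\ell-1},\qquad G_z=t\,\frac z\rho\,v^\ell+\tfrac12\ell t^2\Big(1-\frac{z^2}{\rho^2}\Big)v^{\ell-1}.
$$

Hence $G_t=\mathcal O(\ell)$ and $G_{zt}=\mathcal O(\ell^2)$ on $[-1,1]\times[0,1]$. It follows that

$$
|p_1-p_0|+|p_1'-p_0'|=\mathcal O(\ell^2\omega_J).
$$

This is at most $\eta$ for some $J=\mathcal O(\log(1/\tau)+\log\log(1/\eta))$.

Finally put $p=\frac23\big(p_1+\eta(1+z)\big)$. Then $\frac23p_0'\le p'\le\frac23(p_0'+2\eta)$. In particular, $p'(z)+p'(-z)\le\frac23(\frac54+5\eta)\le1$. The other conditions in (A.1) follow from the three estimates above. Evaluating $p$ and $q$ takes $\mathcal O(J+\log\ell)$ products. $\square$

## Appendix B. Complexity analysis

### B.1 Iteration number of lifted ADMM

**Proof of Theorem 4.1.** Since $K\le25D/\epsilon$, the hypotheses give $Kn\mu\le D$ and $K\delta\le\sqrt D$.

*The residual.* From $b=\mathcal A(X^*)$ and (3.1),
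$$\mathcal A^*(y^{k+1})=-\Pi(X^k-X^*)-\Pi(S^k-C).$$
Since $\Pi^\perp C=\Pi^\perp S^*$, we obtain

$$
F^k=\Pi^\perp(S^k-S^*)-\Pi(X^k-X^*).\tag{B.1}
$$

Put $V^*=S^*-X^*$, so that $\|V^*\|_F\le R$. Put also $G_k=\langle X^k,S^*\rangle+\langle X^*,S^k\rangle$. Expanding (B.1) gives

$$
\begin{aligned}
\langle F^k,\,S^k-X^k-V^*\rangle&=\|F^k\|_F^2-\langle S^k-S^*,X^k-X^*\rangle\\
&=\|F^k\|_F^2+G_k-\langle X^k,S^k\rangle .
\end{aligned}\tag{B.2}
$$

*The potential.* Let $w=p-q$ on $[-B,B]$, and extend it continuously with slope $1$ to $\mathbb R$. Then $w$ is nondecreasing and $1$-Lipschitz, with $w(0)=0$. By the lag condition, $\phi(z)=\int_0^zw$ satisfies $\phi(z)\ge\frac14(|z|-\tau)_+^2$. Define

$$
\Psi(Z)=D+\operatorname{Tr}\phi(Z)-\langle V^*,Z\rangle .
$$

Its gradient $w(Z)-V^*$ is $1$-Lipschitz, and $\Psi(0)=D$.

Split $Z=W+U$, where $U$ is obtained by clipping the eigenvalues of $Z$ to $[-\tau,\tau]$. Then $\|U\|_2\le\tau$ and $\|U\|_F\le\tau\sqrt n$. Therefore

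$$
\Psi(Z)\ge D+\tfrac14\|W\|_F^2-R\|W\|_F-R\tau\sqrt n=\big(\tfrac12\|W\|_F-R\big)^2 .\tag{B.3}
$$

A nonnegative function with $1$-Lipschitz gradient satisfies $\|\nabla\Psi\|_F\le\sqrt{2\Psi}$. For $\|E\|_F\le\delta$, this gives

$$
\Psi(Z+E)\le\Psi(Z)+\delta\sqrt{2\Psi(Z)}+\tfrac12\delta^2=\big(\sqrt{\Psi(Z)}+\delta/\sqrt2\big)^2 .\tag{B.4}
$$

*One step.* Suppose that $\|Z^k\|_2\le B$. Then $X^k,S^k\succeq0$, so $G_k\ge0$. We also have $\langle X^k,S^k\rangle\le n\mu$ and $w(Z^k)=S^k-X^k$. The descent lemma and (B.2) yield

$$
\Psi(Z^k-F^k)\le\Psi(Z^k)-\tfrac12\|F^k\|_F^2-G_k+n\mu .\tag{B.5}
$$

*Boundedness.* We show by induction that, for $k\le K$,

$$
\sqrt{\Psi(Z^k)}\le\sqrt{D+kn\mu}+\frac{k\delta}{\sqrt2}\le\frac3{\sqrt2}\sqrt D .\tag{B.6}
$$

This holds for $k=0$. Whenever it holds, (B.3) gives $\|W^k\|_F\le2R+3\sqrt{2D}\le7\sqrt D$. This proves both norm bounds of the theorem at index $k$, and so (B.5) applies. For $k<K$ it gives

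$$
\sqrt{\Psi(Z^k-F^k)}\le\sqrt{D+(k+1)n\mu}+\frac{k\delta}{\sqrt2}\le\frac3{\sqrt2}\sqrt D .
$$

Now (B.4) gives (B.6) at index $k+1$.

*The output.* Combine (B.4) and (B.5), sum over $k$, and use $\Psi\ge0$. We obtain

$$
\sum_{k<K}G_k\le D+Kn\mu+K\big(3\delta\sqrt D+\tfrac12\delta^2\big)\le6D .
$$

Thus the nonnegative numbers $\langle\bar X,S^*\rangle$ and $\langle X^*,\bar S\rangle$ are at most $6D/K$.

By (3.3), the residual $\bar F=\mathcal A^*(\bar y)+\bar S-C$ equals $(\sum_kE^k-Z^K)/K$. Hence

$$
\|\bar F\|_F\le\frac{8\sqrt D+\tau\sqrt n}K\le\frac{9D}{RK}.
$$

Averaging (B.1) shows that $\|\Pi(\bar X-X^*)\|_F\le\|\bar F\|_F$. For the objective values,

$$
\begin{aligned}
b^\top\bar y-\mathrm{OPT}&=\langle X^*,\bar F\rangle-\langle X^*,\bar S\rangle,\\
\langle C,\bar X\rangle-\mathrm{OPT}&=\langle\mathcal A^*(y^*),\Pi(\bar X-X^*)\rangle+\langle S^*,\bar X\rangle .
\end{aligned}
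$$

Since $\|\mathcal A^*(y^*)\|_F=\|C-S^*\|_F\le2R$, all four errors are at most $24D/K\le\epsilon$. $\square$

**Proof of Corollary 4.1.** For part 1, rescale the pair in Lemma 3.1(1) to $B=7R$. Then $\tau=0$ and $D=R^2$. The defect is at most $\epsilon/(25n)$ once $d\ge55R\sqrt{n/\epsilon}$. The direct and lifted iterations coincide because $p-q=z$.

For parts 2 and 3, take $\tau=hR/\sqrt n$, so that $D=(1+h)R^2$. Take $B=11R\sqrt h\ge\tau+7\sqrt D$. Apply Lemma 3.1(2) or (3) with lag $\tau/B=\frac1{11}\sqrt{h/n}$ and $\eta=\epsilon/(75nB^2)$, and rescale to $[-B,B]$. We have $\log(1/\eta)=\mathcal O(\Lambda_R)$, so Theorem 4.1 gives the claims. $\square$

The upper bounds in Theorem 4.2 follow by taking $R=1$ and $h=\min\{n,K\epsilon/50\}$. A computation with $M$ nonscalar multiplications produces polynomials of degree at most $2^M$. It therefore remains only to prove the two lower bounds on the degree $d$. In these proofs we write $K$ for the actual number of iterations $K'$, which can only strengthen the bounds.

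### B.2 Test instances

Let $1\le j\le n$ and $t>0$ satisfy $jt^2\le1$. Let $I_j$ be the diagonal projector onto the first $j$ coordinates. We use two families in $\mathcal P_n$, both with $\mathrm{OPT}=0$.

- $\mathsf S(j,t)$ has $C=tI_j$ and the single constraint $\sqrt2\,X_{12}=0$. An optimal triple is $(0,0,C)$.
- $\mathsf X(j,t)$ has $C=0$ and the constraints $X_{ii}=t$ for $i\le j$. An optimal triple is $(tI_j,0,0)$.

In both iterations all matrices remain diagonal. The first $j$ diagonal entries of $Z^k$ have a common value $z_k$. Write $\bar s$ and $\bar x$ for the averages of $p(z_k)$ and $q(z_k)$ over $0\le k<K$.

On $\mathsf S(j,t)$ we have $y^{k+1}=0$. The dual residual and the primal objective of an $\epsilon$-optimal output give

$$
|\bar s-t|\le\epsilon/\sqrt j,\qquad \bar x\le\epsilon/(jt).\tag{B.7}
$$

On $\mathsf X(j,t)$ we have $y_i^{k+1}=t-q(z_k)-p(z_k)$, so $b^\top\bar y=jt(t-\bar x-\bar s)$. The dual residual and the dual objective give

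$$
|\bar x-t|\le\epsilon/\sqrt j,\qquad \bar s\le2\epsilon/(jt).\tag{B.8}
$$

### B.3 Lower bound for direct ADMM

Put $\sigma=15\sqrt{\epsilon/n}\le1/8$. For $t\in[\sigma,1]$, take $j=\min\{n,\lfloor t^{-2}\rfloor\}$. Then $jt^2\ge225\epsilon$, so every right-hand side in (B.7) and (B.8) is at most $t/100$. We must have $K\ge2$, because $q(0)$ cannot be within one percent of both $1$ and $1/2$.

On $\mathsf S(j,t)$, the update (3.2) reads $z_{k+1}=t-q(z_k)$. Thus $z_k\le t$ for all $k$, and monotonicity gives

$$
q(t)\le\bar x\le t/100 .\tag{B.9}
$$

On $\mathsf X(j,t)$, it reads $z_{k+1}=p(z_k)-t$. Thus $z_k\ge-t$ for all $k$, and

$$
q(-t)\ge\bar x\ge0.99\,t .\tag{B.10}
$$

On the same instance, at most $K/50$ indices have $p(z_k)>t/2$. Hence at least $K-1-K/50\ge0.48K$ indices $k\in[1,K-1]$ have $z_k\le-t/2$. This gives $0.48\,q(-t/2)\le\bar x\le1.01\,t$. As $t\in[\sigma,1]$ was arbitrary and $q$ is nonincreasing,

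$$
0\le q(z)\le5\max\{|z|,\sigma/2\}\qquad\text{for }|z|\le1/2 .\tag{B.11}
$$

Consider the polynomial $r(z)=(q(z)-q(\sigma))/(z-\sigma)$, and let $M=\max_{|z|\le1/2}|r(z)|$. By (B.9) and (B.11), $|r(z)|\le10$ for $2\sigma\le|z|\le1/2$. Bernstein's inequality gives $|r'|\le3dM$ on $[-1/4,1/4]$. Hence $M\le10+6d\sigma M$.

If $d\sigma>1/12$, we are done. Otherwise $M\le20$, and so $|r'|\le60d$ on $[-1/4,1/4]$. By (B.9) and (B.10), $r(-\sigma)\le-0.49$ and $r(2\sigma)\ge-0.01$. Therefore $0.48\le180\,d\sigma$. In both cases $d\ge c\sqrt{n/\epsilon}$. $\square$

### B.4 Lower bound for lifted ADMM

We first bound how fast a bounded polynomial can leave an interval on which it is small. The argument is an application of the two-constants theorem.

**Lemma B.1.** Let $f$ have degree at most $d\ge1$, and let $\eta,L>0$. Suppose that $|f|\le\eta$ on $[-1,0]$ and $|f|\le\eta e^L$ on $[-1,1]$. Then

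$$
|f(t)|\le\eta\exp\big(3\sqrt{dLt}\big)\qquad\text{for }t\in[0,1].
$$

**Proof.** Proposition 2.1(2), applied on $[-1,0]$, gives $|f|\le\eta6^d$ on $[0,1]$. We may therefore assume $L\le2d$. Put $r=L/(2d)\le1$. For $t\ge r$ the claim follows from $3\sqrt{dLt}\ge L$.

Let $t<r$. The complex disk $|z|\le r$ lies in the ellipse with foci $\pm1$ and semi-minor axis $r$. On this disk,
$$|f|\le\eta e^L\big(r+\sqrt{1+r^2}\big)^d\le\eta e^{3L/2}.$$

The function $\log(|f(r\xi^2)|/\eta)$ is subharmonic on the half-disk $\{|\xi|<1,\ \operatorname{Re}\xi>0\}$. It is at most $0$ on the diameter and at most $3L/2$ on the arc. The harmonic measure of the arc is $\frac4\pi\operatorname{Re}\arctan\xi$. At $\xi=\sqrt{t/r}$ we obtain

$$
\log\frac{|f(t)|}\eta\le\frac{6L}\pi\sqrt{\frac tr}\le3\sqrt{dLt}.\qquad\square
$$

Now let lifted ADMM solve $\mathcal P_n$ with a proximal pair of degree $d$. Put $\Lambda=\log(1/\epsilon)$ and $\eta=3\sqrt{\epsilon/n}$.

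*Step 1: both polynomials are small at zero.* Apply (B.7) to $\mathsf S(n,\sqrt{\epsilon/n})$. It gives $\bar s+\bar x\le\eta$. By monotonicity and $p(0)=q(0)$, we have $p(z)+q(z)\ge p(0)$ for every $z\in[-B,B]$. Hence

$$
p\le\eta\text{ on }[-B,0],\qquad q\le\eta\text{ on }[0,B].\tag{B.12}
$$

*Step 2: the iterates must cross a dead zone.* On $\mathsf S(n,t)$ with $t=1/\sqrt n$, the update (3.3) reads
$$z_{k+1}=z_k+t-p(z_k).$$
The right-hand side is nondecreasing in $z_k$, and $z_1>0=z_0$. So the sequence $z_0,\dots,z_K$ is nondecreasing. By (B.7), some $k<K$ has $p(z_k)\ge t/4$.

Let $\zeta\in(0,B]$ be the least point at which $p(\zeta)=1/(4\sqrt n)$. Then

$$
\zeta\le z_K=K(t-\bar s)\le K\epsilon/\sqrt n .\tag{B.13}
$$

*Step 3: low degree forces a wide dead zone.* Since $\epsilon\le10^{-5}$,
$$\log\frac{p(\zeta)}\eta=\log\frac1{12\sqrt\epsilon}\ge\frac\Lambda4 .$$
By (B.12) and Proposition 2.1(2), $p(\zeta)\le\eta6^d$. Therefore

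$$
d\ge\Lambda/8 .\tag{B.14}
$$

Put $B_0=\min\{B,\sqrt n\}$. On $[-B_0,B_0]$ we have $p\le\eta+B_0\le2\sqrt n$. Since $n\le1/\epsilon$, we also have $\log(2\sqrt n/\eta)\le3\Lambda/2$. If $\zeta\le B_0$, then Lemma B.1 applied to $p(B_0z)$ gives
$$\Lambda/4\le3\sqrt{3d\Lambda\zeta/(2B_0)}.$$
If $\zeta>B_0$, we use (B.14) instead. In both cases

$$
\zeta\ge c\,B_0\Lambda/d .\tag{B.15}
$$

*Step 4: a wide dead zone forces a large interval.* We construct an instance on which one eigenvalue grows while the others cross the dead zone.

Put $N=n-1$, and let $J_1=I_N/\sqrt N$ and $J_2=e_ne_n^\top$. These two matrices are orthonormal. Choose $\theta\in(0,\pi/2)$ with $\sin\theta=1/(8B)$, and set

$$
H=-\sin\theta\,J_1+\cos\theta\,J_2,\qquad H^\perp=\cos\theta\,J_1+\sin\theta\,J_2 .
$$

Take $C=J_1$ and the single constraint $\langle H,X\rangle=0$. The triple $(0,0,J_1)$ is optimal, so this instance lies in $\mathcal P_n$.

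The iterates have the form $Z^k=u_kJ_1+v_kJ_2$, with eigenvalues $u_k/\sqrt N$ and $v_k$. By (B.1), $-F^k=\alpha_kH^\perp+\beta_kH$, where

$$
\begin{aligned}
\alpha_k&=\cos\theta\,\big(1-\sqrt N\,p(u_k/\sqrt N)\big)-\sin\theta\;p(v_k),\\
\beta_k&=-\sin\theta\,\sqrt N\,q(u_k/\sqrt N)+\cos\theta\;q(v_k).
\end{aligned}
$$

Suppose that $k<K$, $0\le u_k\le\zeta\sqrt N$ and $v_k\ge0$. Then $\sqrt N\,p(u_k/\sqrt N)\le1/4$ and $p(v_k)\le\eta+B\le2B$. By (B.12), both $\sqrt N\,q(u_k/\sqrt N)$ and $q(v_k)$ are at most $0.1$. Since $\cos\theta\ge0.99$, we obtain

$$
0.49\le\alpha_k\le1,\qquad -0.1\sin\theta\le\beta_k\le0.1 .
$$

Consequently,

$$
\begin{aligned}
u_{k+1}-u_k&=\alpha_k\cos\theta-\beta_k\sin\theta\in[0,2],\\
v_{k+1}-v_k&=\alpha_k\sin\theta+\beta_k\cos\theta\ge\tfrac13\sin\theta .
\end{aligned}
$$

Starting from $u_0=v_0=0$, these estimates hold until $u_k$ first exceeds $\zeta\sqrt N$. This must happen at some index $k_*<K$. Otherwise every $\alpha_k$ would be at least $0.49$, and the dual residual of the output would exceed $\epsilon$.

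We have $k_*\ge\zeta\sqrt N/2$. The spectrum of $Z^{k_*}$ lies in $[-B,B]$, so $B\ge v_{k_*}\ge k_*/(24B)$. Therefore

$$
B^2\ge c\,\zeta\sqrt n .\tag{B.16}
$$

*Step 5: conclusion.* If $B\ge\sqrt n$, then (B.15) and (B.14) give
$$\zeta\ge c\sqrt n\,\Lambda/d\ge c\sqrt n\,\Lambda^2/d^2 .$$
If $B<\sqrt n$, then (B.15) and (B.16) give
$$\zeta^2\ge cB^2\Lambda^2/d^2\ge c\,\zeta\sqrt n\,\Lambda^2/d^2 .$$
In both cases $\zeta\ge c\sqrt n\,\Lambda^2/d^2$. By (B.13), $K\epsilon\,d^2\ge c\,n\Lambda^2$. Together with (B.14), this yields

$$
d\ge c\Big(1+\sqrt{\frac n{K\epsilon}}\Big)\log\frac1\epsilon ,
$$

which completes the proof of Theorem 4.2. $\square$

## References

[1] H. Nie, D. An, Z. Wen. Quantum alternating direction method of multipliers for semidefinite programming. arXiv:2510.10056.

[2] Z. Wen, D. Goldfarb, W. Yin. Alternating direction augmented Lagrangian methods for semidefinite programming. *Math. Program. Comput.* 2, 2010.

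[3] N. Rontsis, P. Goulart, Y. Nakatsukasa. Efficient semidefinite programming with approximate ADMM. arXiv:1912.02767.

[4] J. B. Francisco, D. S. Gonçalves. A fixed-point method for approximate projection onto the positive semidefinite cone. *Linear Algebra Appl.* 523, 2017.

[5] S. Kang, H. Han, A. Groudiev, H. Yang. Factorization-free orthogonal projection onto the positive semidefinite cone with composite polynomial filtering. arXiv:2507.09165.

[6] C. Chen, O. L. Mangasarian. A class of smoothing functions for nonlinear and mixed complementarity problems. *Comput. Optim. Appl.* 5, 1996.

[7] T. Lin, S. Ma, Y. Ye, S. Zhang. An ADMM-based interior-point method for large-scale linear programming. *Optim. Methods Softw.* 36, 2021.

[8] F. Permenter. A geodesic interior-point method for linear optimization over symmetric cones. arXiv:2008.08047.

[9] J. S. Dokken, P. E. Farrell, B. Keith, I. P. A. Papadopoulos, T. M. Surowiec. The latent variable proximal point algorithm for variational problems with inequality constraints. arXiv:2503.05672.

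[10] Y. Nesterov. Primal-dual subgradient methods for convex problems. *Math. Program.* 120, 2009.

[11] J.-F. Cai, E. J. Candès, Z. Shen. A singular value thresholding algorithm for matrix completion. *SIAM J. Optim.* 20, 2010.

[12] A. Gilyén, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond: exponential improvements for quantum matrix arithmetics. arXiv:1806.01838.

[13] G. Szegő. *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.
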